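\documentclass[twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,xspace,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{pf}{\begin{trivlist}\item[\hskip\labelsep{\bfseries Proof}]}{\hfill$\blacksquare$\end{trivlist}}

\newcommand{\MS}{\textsc{MinCost-Sites}\xspace}
\newcommand{\Round}{\textsc{Sites-Round}\xspace}
\newcommand{\Split}{\textsc{Sites-Split}\xspace}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title{Optimizing Credibility at Many Event Sites: Approximating Power-Law Coverage\\ in Every Metric Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In social swarming, a director buys reports whose credibility decays as a power $\delta$ of the distance to an event and adds up over reporters. For one event at a known location, choosing the reporters is a knapsack problem. We ask how to reach a credibility threshold at each of many possible event sites at minimum cost. To our knowledge, the best general guarantee for this problem was logarithmic in the number of sites. We prove three results for one report format and any fixed $\delta>0$. First, a deterministic polynomial-time algorithm achieves ratio $3^\delta+O((1+\delta)3^{\delta/2})$ in every metric space. Second, under the Exponential Time Hypothesis, no constant ratio below $3^\delta$ is achievable for general metrics in polynomial time. Third, ratio $1+\eps$ is nevertheless achievable in quasi-polynomial time, again in every metric space. The algorithms allow arbitrary costs, reporter strengths and thresholds, and they meet every threshold in full. A constant ratio and the approximation scheme also hold for a fixed number of formats, provided each format is more credible than the previous one by a fixed factor.
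\end{abstract}

\section{Introduction}

A swarm of smartphone users can help a director decide whether a reported event is real. Liu, Terlecky, Bar-Noy, Govindan and Neely~\cite{swarm} formalized this task as \emph{corroboration pull}. In their model, credibility falls off as a power of the reporter's distance from the event, and the director wants enough total credibility at the least network cost. They asked whether this dependence on distance can be exploited algorithmically.

Their one-shot problem concerns a single known location. It is a multiple-choice knapsack problem, which has good algorithms whether or not the credibilities come from a geometry. The question becomes much sharper when there are many locations. A missing hiker may be at any of a thousand sites, or a director may have to commit reporters before knowing where the next fire will start. The same reporters must then provide enough credibility at \emph{every} site. With arbitrary credibilities this problem contains Set Cover, so any ratio better than logarithmic has to come from the credibility model.

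It is also unclear how much geometry one may assume. As observed in~\cite{swarm}, terrain can matter more than straight-line distance. We therefore assume only the triangle inequality, and call the resulting problem \MS. With one format, it is the power-law case of the cooperative covering problem of location science~\cite{bdk10,bdk11}. The best general guarantee we know of for $M$ sites is the $O(\log M)$ ratio that holds for all covering integer programs~\cite{ky,cq}.

We make three contributions, stated here for one format and a fixed decay exponent $\delta$.
{\bf 1)} Under the Exponential Time Hypothesis (ETH), no polynomial-time algorithm has ratio $3^\delta-\eps$ on general metrics (Section~\ref{sec:hard}).
{\bf 2)} A deterministic polynomial-time algorithm has ratio $3^\delta+O((1+\delta)3^{\delta/2})$ in every metric space (Section~\ref{sec:round}). Under ETH, the best possible ratio is therefore $(1+o(1))3^\delta$ as $\delta\to\infty$. In a normed space of fixed dimension, such as the plane, the ratio improves to $O(\log(2+\delta))$.
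{\bf 3)} The barrier at $3^\delta$ disappears with slightly more time: there is a deterministic quasi-polynomial-time $(1+\eps)$-approximation in every metric space (Section~\ref{sec:qptas}). It needs no bound on the dimension or on the spread of distances, costs, strengths or thresholds.

Neither algorithm relaxes a threshold or uses a reporter twice. Both extend to several formats with different exponents, under a separation condition that we show cannot simply be dropped.

\section{Terminology, Model, and Problem Formulation}
\label{sec:model}

There are $N$ \emph{reporters} and $M$ \emph{sites} in a metric space with distance $d_0$. As in~\cite{swarm}, credibility saturates below a distance $h_0>0$. We treat all reporters and sites as distinct objects, and put $d(x,y)=\max\{h_0,d_0(x,y)\}$ for $x\ne y$ and $d(x,x)=0$. This is again a metric.

Each reporter is idle or uses one of $R$ formats. If reporter $i$ uses format $j$, the director pays $e_{i,j}$, where $0<e_{i,1}\le\dots\le e_{i,R}$. Every site $L$ then receives credibility
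\begin{equation}\label{eq:cred}
c_{i,j}(L)=g_{i,j}\,/\,d(i,L)^{\delta_j}.
\end{equation}
The \emph{strengths} $g_{i,j}>0$ are arbitrary, so they can absorb both the format constants $\gamma_j$ and the noise factors of~\cite{swarm}. The exponents are positive, and $\delta=\max_j\delta_j$.

Each site has a threshold $C_L>0$. \MS asks for a cheapest assignment of formats under which every site $L$ receives total credibility at least $C_L$. We denote its cost by $\OPT$. A report counts at all sites, so the sites do not compete for reporters. The case $M=1$ contains the \textsc{MinCost} problem of~\cite{swarm}.

Put $c_{i,0}=0$. We call the formats \emph{$\kappa$-separated}, for $\kappa\ge1$, if
\begin{equation}\label{eq:sep}
c_{i,j-1}(L)\le(1-1/\kappa)\,c_{i,j}(L)\quad\text{for all }i,j,L.
\end{equation}
A single format is $1$-separated. In the model of~\cite{swarm}, where the $\delta_j$ decrease, (\ref{eq:sep}) holds whenever the peak credibilities $\gamma_j/h_0^{\delta_j}$ strictly increase, and $\kappa$ depends only on those peaks. We assume (\ref{eq:sep}) unless stated otherwise.

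An \emph{item} is a pair $p=(i,j)$, located at reporter $i$. Its \emph{value} at $L$ is the increment $u(p,L)=c_{i,j}(L)-c_{i,j-1}(L)$. By (\ref{eq:sep}),
\begin{equation}\label{eq:u}
c_p(L)/\kappa\le u(p,L)\le c_p(L).
\end{equation}
For a set $S$ of items, let $u(S,L)$ and $e(S)$ be the sums of their values and costs. Let $\cost(S)$ be the cost of the assignment that gives each reporter its highest format in $S$. That assignment has credibility at least $u(S,L)$. Conversely, every assignment arises with equality from a set that also includes all lower formats. Hence \MS is equivalent to:
\begin{eqnarray}
\text{Minimize:}&&\cost(S)\label{eq:prob}\\
\text{Subject to:}&&u(S,L)\ge C_L\quad\text{for all sites }L.\nonumber
\end{eqnarray}
The function $\cost$ is monotone and subadditive, and it is additive over disjoint sets of reporters. Moreover,
\begin{equation}\label{eq:cost}
\cost(S)\le e(S)\le R\cdot\cost(S).
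\end{equation}

Credibilities, costs and thresholds are rational inputs, and we assume exact arithmetic on distances. Feasibility can be tested by taking all items, so our algorithms assume a feasible instance. Table~\ref{tab} collects the notation.

\begin{table}[t]
\centering
\caption{Notation}\label{tab}
\begin{tabular}{|c||l|}
\hline
$N,M,R$ & numbers of reporters, sites and formats\\\hline
$n$ & $NR+M$\\\hline
$\delta$, $\kappa$ & largest exponent, separation of formats\\\hline
$g_p$, $e_p$ & strength and cost of item $p$\\\hline
$u(p,L)$ & value of item $p$ at site $L$\\\hline
$C_L$ & threshold at site $L$\\\hline
$S|I$ & items of $S$ whose reporters lie in $I$\\\hline
\end{tabular}
\end{table}

\section{The Problem in Polynomial Time}

We begin with the lower bound. We then isolate one consequence of the triangle inequality and use it to round a linear program.

\subsection{On the Complexity of \MS}
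\label{sec:hard}

We use a theorem of Guruswami, Lin, Ren, Sun and Wu~\cite[Theorem 1.2]{pih}. Consider constraint satisfaction instances with $\nu$ variables over an alphabet $\Sigma$, in which each constraint involves two variables. Under ETH, there is a constant $\eps_0>0$ for which the following two cases cannot be distinguished in time $f(\nu)\cdot\mathrm{poly}(\text{input size})$, for any computable $f$:
\begin{itemize}
\item some assignment satisfies all constraints;
\item every assignment violates at least an $\eps_0$ fraction of them.
\end{itemize}
We may assume that there are $m\le2\nu^2$ constraints. Indeed, if a pair of variables carries a fraction $z$ of the constraints, replace these by $\lceil z\nu^2\rceil$ copies of their conjunction. This at most halves $\eps_0$.

\begin{theorem}\label{thm:hard}
Fix $\delta,\eps>0$. Under ETH, \MS in general metrics has no polynomial-time $(3^\delta-\eps)$-approximation. This holds even with one format, unit costs, unit strengths and a common threshold.
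\end{theorem}

\begin{pf}
Choose a rational $\sigma\in(0,1)$ with $(1-\sigma)3^\delta>3^\delta-\eps$, and an integer $t$ with $(1-\eps_0)^t\le\sigma$. There are $k=m^t$ ordered $t$-tuples of constraints. Create a reporter for each tuple and each assignment to its variables that satisfies all $t$ of its constraints.

Let $b=\lceil3^\delta k\rceil$ and $s=2tb$. Take a family of maps $\pi:\Sigma\to\{1,\dots,s\}$ such that every set of at most $s$ symbols is mapped injectively by some member. Such a family can be built in time $2^{O(s)}\mathrm{poly}(|\Sigma|)$~\cite{nss}.

A \emph{type} is a tuple of constraints together with a map from its variables to $\{1,\dots,s\}$. The $\pi$-type of a reporter is obtained by applying $\pi$ to its symbols. Call a set $T$ of types \emph{sparse} if every map $\psi$ from all $\nu$ variables to $\{1,\dots,s\}$ agrees with at most $\sigma k$ members of $T$. The sparse sets can be listed in time depending only on $\nu$.

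Create a site $(\pi,T)$ for every $\pi$ and every sparse $T$. Its distance to a reporter is $3$ if the reporter's $\pi$-type is in $T$, and $1$ otherwise. Two reporters, or two sites, are at distance $2$. Every triangle has a side of length $2$, so this is a metric. Let $h_0=1$, and give every site the threshold $(1-\sigma)k$.

Suppose that $\phi$ satisfies all constraints, and select the $k$ reporters that agree with $\phi$. Their $\pi$-types are distinct and agree with $\pi\circ\phi$, so at most $\sigma k$ of them lie in any sparse set. Every site thus has at least $(1-\sigma)k$ selected reporters at distance $1$, and $\OPT\le k$.

Now suppose that every assignment violates an $\eps_0$ fraction of the constraints. Let $S$ be any set of at most $b$ reporters. They use at most $s$ symbols, so some $\pi$ is injective on these symbols. Let $T$ be the set of $\pi$-types of $S$.

We claim that $T$ is sparse. Given $\psi$, let $\phi(v)$ be the used symbol that $\pi$ maps to $\psi(v)$, or an arbitrary symbol if there is none. If a type in $T$ agrees with $\psi$, then its reporter agrees with $\phi$, so $\phi$ satisfies its whole tuple. There are at most $((1-\eps_0)m)^t\le\sigma k$ such tuples, and only one type per tuple agrees with $\psi$. This proves the claim.

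The site $(\pi,T)$ receives exactly $3^{-\delta}|S|$ from $S$. Thus every feasible set has at least $(1-\sigma)3^\delta k$ reporters, and a $(3^\delta-\eps)$-approximation would distinguish the two cases. If $3^\delta$ is irrational, replace the distance $3$ by a slightly smaller one whose $\delta$th power is rational.
\end{pf}

Without separation, no constant ratio is possible unless $\mathrm{P}=\mathrm{NP}$, even for two formats. Given a Set Cover instance, make the sets reporters and the elements sites. Put a set at distance $2$ from its own elements, and let all other distances be $1$. Take $h_0=1$, unit strengths, $(\delta_1,\delta_2)=(2,1)$, format costs $(1/N,1)$, and $C_L=\frac14+\sum_ic_{i,1}(L)$. Moving a reporter from format 1 to format 2 gains $\frac14$ at its own elements and nothing elsewhere. The format-2 reporters of a feasible assignment therefore form a cover, and a cover of size $k$ yields cost at most $k+1$. The claim follows from the hardness of Set Cover~\cite{ds}.

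\subsection{An Exchange Property of the Credibility Function}

Write $q\succeq p$ if the two items have the same format and $g_q\ge g_p$. Suppose that each site under consideration has a \emph{residual demand} $r_L>0$. For $\tau>0$, define
\[
\Gamma_\tau(L)=\{p: u(p,L)\ge\tau r_L\}.
\]
The next lemma says that if two sites share a useful item, then stronger items useful to the more demanding site are also useful to the other.

\begin{lemma}\label{lem:ex}
Fix $p$ and $\tau$. The sites $L$ with $p\in\Gamma_\tau(L)$ can be divided efficiently into at most $Q$ groups with the following property. If $L,L'$ are in one group and $r_{L'}\ge r_L$, then
\[
q\succeq p,\ \ q\in\Gamma_\tau(L')\quad\Longrightarrow\quad q\in\Gamma_{\tau/\beta}(L).
\]
One can take $(\beta,Q)=(\kappa3^\delta,1)$ in any metric space, and $(\beta,Q)=(3\kappa,(1+4\delta)^D)$ in a $D$-dimensional normed space.
\end{lemma}

\begin{pf}
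Let $j$ be the format of $p$. Put $s_p=g_p^{1/\delta_j}$ and $\rho_L=(\tau r_L)^{-1/\delta_j}$, and likewise for $q$ and $L'$. Then $s_p\le s_q$ and $\rho_{L'}\le\rho_L$. By (\ref{eq:u}), $p\in\Gamma_\tau(L)$ implies $d(p,L)\le s_p\rho_L$. In the other direction, $d(q,L)\le zs_q\rho_L$ with $z\ge1$ implies $u(q,L)\ge\tau r_L/(\kappa z^\delta)$. The first claim follows from
\[
d(q,L)\le d(q,L')+d(L',p)+d(p,L)\le3s_q\rho_L.
\]

In a normed space, identify objects with their positions. The vectors $v_L=(L-p)/(s_p\rho_L)$ lie in the unit ball. Cluster them greedily with radius $1/(2\delta)$. By a volume bound there are at most $(1+4\delta)^D$ clusters, and these define the groups. Within a group,
\begin{align*}
\|L-L'\|&=s_p\|(\rho_L-\rho_{L'})v_L+\rho_{L'}(v_L-v_{L'})\|\\
&\le s_q(\rho_L-\rho_{L'}+\rho_{L'}/\delta).
\end{align*}
Adding $\|q-L'\|\le s_q\rho_{L'}$ gives $\|q-L\|\le(1+1/\delta)s_q\rho_L$. The same bound holds for $d(q,L)$, because $h_0\le d(p,L)\le s_q\rho_L$. Finally, $(1+1/\delta)^\delta<3$.
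\end{pf}

\subsection{A Constant-Factor Approximation Algorithm}
\label{sec:round}

Ordinary randomized rounding loses a factor $\log M$ in a union bound over sites. Lemma~\ref{lem:ex} lets us replace the sites that rely on an item by a few chains of nested sets. One maximal inequality then controls a whole chain, however long it is.

\subsubsection{The Starting Point}
Fix a rational $\eta\in(0,\frac12]$ and set
\[
\alpha=\left\lceil(1-\eta)^{-3}\left(\beta+2+\frac R\eta\ln\frac{8Q}{\eta^3}\right)\right\rceil.
\]
The algorithm maintains a set $F$ of purchased items and weights $y_p\in[0,1]$ that vanish on $F$. Let $r_L=C_L-u(F,L)$, and call $L$ \emph{open} if $r_L>0$. For open $L$, put $a(p,L)=\min\{1,u(p,L)/r_L\}$. The invariant is
\begin{equation}\label{eq:inv}
\sum_p a(p,L)\,y_p\ge\alpha\quad\text{for every open }L.
\end{equation}

We start from the knapsack-cover relaxation of Carr et al.~\cite{carr}, in the form used in~\cite{ky}. For any $0/1$ covering program with linear costs $e$ and any $\alpha\ge1$, one can find in polynomial time a vector $x$ with entries in $[0,1]$ and two properties. First, $e\cdot x$ is at most the integer optimum. Second, for $F=\{p:x_p\ge1/\alpha\}$, every open $L$ satisfies $\sum_{p\notin F}a(p,L)x_p\ge1$.

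Take this $F$, and put $y_p=\alpha x_p$ outside $F$. Then (\ref{eq:inv}) holds, and (\ref{eq:cost}) gives
\begin{equation}\label{eq:start}
e(F)+e\cdot y\le\alpha\,e\cdot x\le\alpha R\cdot\OPT.
\end{equation}

\subsubsection{Levels and Chains}
Define
\[
\tau_t=(1-\eta)^t,\quad \omega_t=\tau_{t-1}-\tau_t,\quad \lambda_t=\left\lceil\ln\frac{Q}{\eta^2\omega_t}\right\rceil.
\]
The \emph{level} $t$ runs from $1$ to the first index with $\tau_t\le1/n$. Telescoping shows that, for all $z\ge0$,
\begin{equation}\label{eq:layer}
\min\{1,z\}-\frac1n\le\sum_t\omega_t\mathbf 1[z\ge\tau_t]\le\frac z{1-\eta}.
\end{equation}
The $\omega_t$ are probabilities of a geometric distribution, whose entropy is at most $1+\ln(1/\eta)$. Hence
\begin{equation}\label{eq:lam}
Q\sum_t\exp(-\lambda_t)\le\eta^2,\qquad\sum_t\omega_t\lambda_t\le\ln\frac{8Q}{\eta^3}.
\end{equation}

For each item $p$ and level $t$, apply Lemma~\ref{lem:ex} to the open sites with $\tau=\tau_t$. For a site $L$ in one of the groups, let
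\[
W_{p,t}(L)=\bigcup_{L'}\{q\in\Gamma_{\tau_t}(L'):q\succeq p\},
\]
where $L'$ ranges over the sites of that group with $r_{L'}\ge r_L$. The sets arising from one group are nested, and we call them a \emph{chain of $p$}. By the lemma,
\begin{equation}\label{eq:sand}
\{q\in\Gamma_{\tau_t}(L):q\succeq p\}\subseteq W_{p,t}(L)\subseteq\Gamma_{\tau_t/\beta}(L).
\end{equation}
Write $y(W)=\sum_{q\in W}y_q$. A chain at level $t$ \emph{fails} for a set $X$ of items if one of its members $W$ satisfies
\[
|X\cap W|\le(1-\eta)\,y(W)-\lambda_t/\eta.
\]
Let $m_p(X)$ be the number of chains of $p$ that fail.

\begin{lemma}\label{lem:X}
One can find, in deterministic polynomial time, a subset $X$ of the support of $y$ such that
\begin{equation}\label{eq:X}
e(X)+\sum_p\frac{e_py_p\,m_p(X)}{\eta(1-\eta)}\le\frac{e\cdot y}{1-\eta}.
\end{equation}
\end{lemma}

\begin{pf}
Include each item $q$ in $X$ independently with probability $y_q$, and let $X_q$ be its indicator. Since $1-\exp(-\eta)\ge\eta(1-\eta)$,
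\[
\mathbb E\exp\big(\eta(1-\eta)y_q-\eta X_q\big)\le1.
\]
Fix a chain at level $t$, and order the items so that its members are prefixes. The partial products of these exponentials form a nonnegative supermartingale starting at $1$. If the chain fails, the supermartingale reaches $\exp(\lambda_t)$. By Ville's maximal inequality, this has probability at most $\exp(-\lambda_t)$. So $\mathbb E\,m_p(X)\le\eta^2$ by (\ref{eq:lam}), and (\ref{eq:X}) holds in expectation.

Given the values of some indicators, the failure probability of a chain can be computed exactly by dynamic programming. The state is the length of the prefix and the number of its items in $X$. The method of conditional expectations therefore finds $X$.
\end{pf}

\begin{algorithm}[t]
\caption{Algorithm \Round}\small
\textbf{INPUT}: an instance of (\ref{eq:prob}) and the parameter $\eta$.

Compute the starting pair $(F,y)$. While $y\ne0$, do:
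\begin{enumerate}
\item Build the chains for the current residual demands, and find $X$ by Lemma~\ref{lem:X}.
\item \emph{Mark} the items $p$ with $m_p(X)\ge1$ (for this round only).
\item Let $F'=F\cup X\cup\{p\text{ marked}:y_p>\eta\}$.
\item Let $y'_p=y_p/\eta$ for marked $p\notin F'$, and $y'_p=0$ otherwise.
\item Replace $(F,y)$ by $(F',y')$.
\end{enumerate}
\textbf{OUTPUT}: $F$.
\end{algorithm}

\begin{theorem}\label{thm:round}
For fixed $\eta$, \Round runs in polynomial time and returns a feasible solution of cost at most $\frac{\alpha R}{1-\eta}\OPT$. Suitable choices of $\eta$ give the following ratios, with absolute implied constants:
\begin{enumerate}
\item $3^\delta+O((1+\delta)3^{\delta/2})$ for one format in any metric space;
\item $O(\kappa R3^\delta+R^2)$ for $\kappa$-separated formats in any metric space;
\item $O(\kappa R+R^2D\log(2+\delta))$ for $\kappa$-separated formats in a $D$-dimensional normed space.
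\end{enumerate}
\end{theorem}

\begin{pf}
We first show that a round preserves (\ref{eq:inv}). Let $L$ be open after the round, and let $r_L$ and $a$ refer to the start of the round. Then $u(F'\setminus F,L)<r_L$, so
\begin{equation}\label{eq:open}
\sum_{q\in X}\frac{u(q,L)}{r_L}<1,\qquad\sum_{p\in F'}a(p,L)y_p<1.
\end{equation}

Fix a level $t$ and a format. Let $U$ be the set of unmarked items of that format in $\Gamma_{\tau_t}(L)$. If $U$ is nonempty, let $p$ be a weakest member. By (\ref{eq:sand}), $U\subseteq W_{p,t}(L)$. No chain of $p$ fails, so
\[
(1-\eta)\,y(U)\le|X\cap W_{p,t}(L)|+\lambda_t/\eta.
\]
Now sum over the formats, whose sets $W$ are disjoint, and use the second inclusion in (\ref{eq:sand}). The set $U_t$ of all unmarked items in $\Gamma_{\tau_t}(L)$ satisfies
\[
(1-\eta)\,y(U_t)\le|X\cap\Gamma_{\tau_t/\beta}(L)|+R\lambda_t/\eta.
\]
Multiply by $\omega_t$ and sum over $t$. On the left, apply the lower bound of (\ref{eq:layer}) with $z=u(p,L)/r_L$, noting that $\sum_py_p\le n$. On the right, apply the upper bound with $z=\beta u(q,L)/r_L$, followed by (\ref{eq:open}) and (\ref{eq:lam}). This gives
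\[
\sum_{p\text{ unmarked}}\!\!a(p,L)y_p\le1+\frac\beta{(1-\eta)^2}+\frac{R\ln(8Q/\eta^3)}{\eta(1-\eta)}.
\]
The right side is at most $(1-\eta)\alpha-1$. By (\ref{eq:inv}) and (\ref{eq:open}), the marked items outside $F'$ therefore contribute at least $\eta\alpha$ to $\sum_pa(p,L)y_p$. The round divides their weights by $\eta$, and their coefficients $a(p,L)$ can only increase. So (\ref{eq:inv}) is preserved.

Every weight that stays positive at least doubles and remains at most $1$. The starting weights have polynomial bit length, so $y=0$ after polynomially many rounds. At that point (\ref{eq:inv}) implies that no site is open.

For the cost, consider $\Phi=e(F)+e\cdot y/(1-\eta)$. A marked item with $y_p>\eta$ has $e_p\le e_py_p/\eta$. The new value of $\Phi$ is thus at most $e(F)$ plus the left side of (\ref{eq:X}), so $\Phi$ never increases. The cost bound follows from (\ref{eq:start}) and (\ref{eq:cost}).

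For the first ratio, take $\eta=1/\lceil2\cdot3^{\delta/2}\rceil$. For the other two, take $\eta=\frac12$.
\end{pf}

\section{The Problem in Quasi-Polynomial Time}
\label{sec:qptas}

We now split the instance recursively, and guess how much credibility each part supplies to the other. Two things are needed. The guesses must come from a short list without costing any credibility, since a site may have none to spare. And suitable splits must exist in an arbitrary metric.

\subsection{Bracketing the Credibility of a Block}

Let $E$ be a set of sites, $I$ a set of reporters, and $K\ge1$. We call $(E,I)$ a \emph{$K$-block} if
\[
d(i,L)\,d(i',L')\le K\,d(i,L')\,d(i',L)
\]
for all $i,i'\in I$ and $L,L'\in E$. This property passes to subsets, and it always holds when $|E|\le1$.

The sites of a block roughly agree on the ranking of its items. Put $\Lambda=\kappa^2K^\delta$. For items $p,q$ of $I$ with the same format and sites $L,L_0\in E$, (\ref{eq:cred}) and (\ref{eq:u}) give
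\begin{equation}\label{eq:rank}
u(q,L_0)\le u(p,L_0)\ \Longrightarrow\ u(q,L)\le\Lambda\,u(p,L).
\end{equation}

The next lemma buys a few extra items to create slack at all sites of a block at once. It then finds a vector with a short description inside that slack.

\begin{lemma}\label{lem:br}
Let $(E,I)$ be a $K$-block and $\zeta\in(0,1]$. Put $\xi=\zeta/(5R)$ and $T=\lceil4\Lambda^4\xi^{-2}\ln(2n)\rceil$. With $n^{O(TR\log(n/\xi))}$ arithmetic operations, one can list a family $\cW(E,I)\subset\mathbb R^E$ with the following property. For every set $S$ of items of $I$, there are a set $S'\supseteq S$ of items of $I$ and a vector $w\in\cW(E,I)$ such that $e(S'\setminus S)\le\zeta\cdot\cost(S)$ and
\[
u(S,L)\le w_L\le u(S',L)\quad\text{for all }L\in E.
\]
\end{lemma}

\begin{pf}
If $S$ or $E$ is empty, take $S'=S$ and $w=0$. Otherwise, fix $L_0\in E$ independently of $S$, and let $e^*$ be the largest cost of an item in $S$. We build $w$ as a sum of terms.

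Put in $S'$ all items of $I$ of cost at most $\xi e^*/n$. They cost at most $\xi e(S)$ in total, and their exact total value is the first term of $w$. Divide the items of $I$ with cost in $(\xi e^*/n,e^*]$ into at most $R\lceil\log_2(n/\xi)\rceil$ classes. Each class has a single format and costs within a factor of two. Fix a class $G$, and let $s=|S\cap G|$.

If $s\le T$, add nothing to $S'$ and use the term $u(S\cap G,\cdot)$.

If $s>T$, let $k=\lceil\xi s\rceil\le2\xi s$. Sort $G$ by decreasing $u(\cdot,L_0)$, breaking ties by index. Let $A$ be the shortest prefix that contains $k$ items outside $S$, or let $A=G$ if there is no such prefix. Add $A$ to $S'$. The new items cost at most $2k\,e(S\cap G)/s\le4\xi e(S\cap G)$. Let $B=(S\cap G)\setminus A$, so that $S'\cap G=A\cup B$. If $B$ is empty, use the term $u(A,\cdot)$.

Otherwise, $A$ contains exactly $k$ new items. Let $p$ be the last item of $A$, and put $\Delta_L=k\,u(p,L)/\Lambda$. By (\ref{eq:rank}), each new item has value at least $u(p,L)/\Lambda$ at $L$. Hence
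\begin{equation}\label{eq:slack}
u(S\cap G,L)\le u(A,L)+u(B,L)-\Delta_L.
\end{equation}
Also by (\ref{eq:rank}), each item of $B$ has value at most $\Lambda u(p,L)$. Draw $q_1,\dots,q_T$ independently and uniformly from $B$, and let $\hat u_L=\frac{|B|}T\sum_lu(q_l,L)$. Since $k/|B|\ge\xi$, Hoeffding's inequality gives
\[
\Pr\left[|\hat u_L-u(B,L)|>\frac{\Delta_L}2\right]\le2\exp\left(-\frac{T\xi^2}{2\Lambda^4}\right)<\frac1{n^2}.
\]
So some sample has error at most $\Delta_L/2$ at every $L\in E$. With that sample, use the term
\[
u(A,L)+\hat u_L-\Delta_L/2.
\]
By (\ref{eq:slack}), it lies between $u(S\cap G,L)$ and $u(S'\cap G,L)$.

Summing over the classes gives the two inequalities for $w$. By (\ref{eq:cost}), the added cost is at most $5\xi e(S)\le\zeta\cdot\cost(S)$.

The value $e^*$ has at most $n$ possibilities, and it determines the first term and the classes. The term of a class is specified either by at most $T$ items, or by $|A|$, $|B|$, $k$ and at most $T$ sampled items. Let $\cW(E,I)$ consist of $0$ and the vectors given by all such descriptions.
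\end{pf}

\subsection{Splitting an Arbitrary Metric Space}

A \emph{split} of $(E,I)$ consists of a partition $E=E_1\cup E_2$ and a cover $I=I_1\cup I_2$ such that $(E_1,I\setminus I_1)$ and $(E_2,I\setminus I_2)$ are $K$-blocks. Its \emph{overlap} is $I_1\cap I_2$.

\begin{lemma}\label{lem:split}
Let $P\ge1$ be an integer, $J=\lceil\log_2n\rceil+2$ and $K=(1+12PJ)^2$. If $|E|\ge2$, one can find in polynomial time $P$ splits of $(E,I)$ with pairwise disjoint overlaps, each satisfying $|E_1|,|E_2|\le\frac78|E|$.
\end{lemma}

\begin{pf}
Let $m=|E|$. Among closed balls that are centered in $E$ and contain more than $m/2$ sites of $E$, let $B(o,r)$ have the smallest radius. Then $r>0$. Put $s=r/J$.

Start with $U=E$ and $Z=\emptyset$, and repeat the following step while $|E\setminus U|<m/4$. Choose $x\in U\cap B(o,r)$, which is possible by counting. Take the least integer $l\ge0$ with
\[
|U\cap B(x,(l+1)s)|\le2\,|U\cap B(x,ls)|.
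\]
Add $U\cap B(x,ls)$ to $Z$, and delete $B(x,(l+1)s)$ from $U$.

The minimality of $l$ gives $2^l\le m$, so $(l+1)s<r$. By the choice of $r$, a step deletes at most $m/2$ sites. At least half of the deleted sites enter $Z$. When the process stops, we therefore have
\[
|Z|\ge\tfrac m8,\quad|U|>\tfrac m4,\quad d(Z,U)>s,\quad Z\subseteq B(o,2r).
\]

Let $\mu=s/(2P)$. For each $\theta\in\{\mu,3\mu,\dots,(2P-1)\mu\}$, define
\begin{align*}
E_1&=\{L\in E:d(L,Z)\le\theta\},\qquad E_2=E\setminus E_1,\\
I_1&=\{i\in I:d(i,Z)\le\theta+\mu\},\\
I_2&=\{i\in I:d(i,Z)>\theta-\mu\}.
\end{align*}
The $P$ overlaps are disjoint. The size bounds follow from $Z\subseteq E_1$ and $U\subseteq E_2$.

The set $E_1$ lies in $B(o,3r)$, and it is at distance more than $\mu$ from $I\setminus I_1$. For $i\in I\setminus I_1$ and $L,L'\in E_1$, this gives
\[
d(i,L)\le d(i,L')+6r\le(1+6r/\mu)\,d(i,L').
\]
Since $1+6r/\mu=\sqrt K$, the pair $(E_1,I\setminus I_1)$ is a $K$-block. Likewise, $I\setminus I_2$ lies in $B(o,3r)$ and is at distance more than $\mu$ from $E_2$. The same argument, with sites and reporters exchanged, applies to $(E_2,I\setminus I_2)$.
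\end{pf}

When $|E|\le1$ and $|I|\ge2$, we use a single split instead. It has $E_1=E$ and $E_2=\emptyset$, and it divides $I$ into two disjoint halves whose sizes differ by at most one.

\subsection{The Approximation Scheme}

A \emph{subproblem} $\Pi$ asks for a cheapest set $S$ of items of a reporter set $I$, subject to two kinds of requirement:
\begin{itemize}
\item one \emph{main requirement} $(E,b)$, meaning that $u(S,L)\ge b_L$ for all $L\in E$;
\item a list of \emph{promises} $(E^\ell,I^\ell,b^\ell)$, each meaning that $u(S|I^\ell,L)\ge b^\ell_L$ for all $L\in E^\ell$. Here $I^\ell\subseteq I$, and $(E^\ell,I^\ell)$ is a $K$-block.
\end{itemize}
Right-hand sides may be negative. The original instance is a subproblem with no promises.

A \emph{guess} for $\Pi$ consists of one of the splits constructed above, two vectors $w^1\in\cW(E_1,I\setminus I_1)$ and $w^2\in\cW(E_2,I\setminus I_2)$, and a vector $v^\ell\in\cW(E^\ell,I^\ell\cap I_1)$ for every promise $\ell$. It defines two subproblems:
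\begin{center}\small
\begin{tabular}{|l||c|c|}
\hline
&$\Pi_1$&$\Pi_2$\\\hline
reporters&$I_1$&$I_2$\\\hline
main&$(E_1,b-w^1)$&$(E_2,b-w^2)$\\\hline
new promise&$(E_2,I\setminus I_2,w^2)$&$(E_1,I\setminus I_1,w^1)$\\\hline
promise $\ell$&$(E^\ell,I^\ell\cap I_1,v^\ell)$&$(E^\ell,I^\ell\setminus I_1,b^\ell-v^\ell)$\\\hline
\end{tabular}
\end{center}
Each side thus lowers its own thresholds by what the other side promises to supply.

\begin{algorithm}[t]
\caption{Algorithm \Split}\small
\textbf{INPUT}: a subproblem $\Pi$ with reporter set $I$.
\begin{enumerate}
\item If $|I|\le1$, solve $\Pi$ exactly and stop. (It suffices to try the empty set and each format together with all lower ones.)
\item For every guess, solve $\Pi_1$ and $\Pi_2$ recursively.
\item Whenever both calls return solutions $S_1$ and $S_2$, record $S_1\cup S_2$.
\end{enumerate}
\textbf{OUTPUT}: a cheapest recorded set, or ``infeasible'' if there is none.
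\end{algorithm}

We set $H=\lceil\log_{8/7}n\rceil+\lceil\log_2n\rceil$, $P=\lceil4H/\eps\rceil$ and $\zeta=\eps/(8H^2)$, and take $K$ from Lemma~\ref{lem:split}.

\begin{theorem}\label{thm:qptas}
Let $0<\eps\le\frac12$. For $\kappa$-separated formats in any metric space, \Split returns a feasible solution of cost at most $(1+\eps)\OPT$. Up to a factor polynomial in the input size, its running time is
\[
\exp\Big((\kappa R)^{O(1)}\,(\eps^{-1}\log_2n)^{O(1+\delta)}\Big).
\]
\end{theorem}

\begin{pf}
\emph{Running time.} The recursion first shrinks $|E|$ by a factor of $7/8$ per step, and then halves $|I|$. Its depth is therefore at most $H$. Each step adds one promise, so a guess contains at most $2H$ vectors. By Lemma~\ref{lem:br}, the total number of calls is at most
\[
(2P)^H\,n^{O(H^2TR\log(n/\xi))}.
\]
Since $K=O(\eps^{-2}\log^4n)$, this gives the stated bound.

\emph{Feasibility.} Let $S_1$ and $S_2$ be feasible for $\Pi_1$ and $\Pi_2$. The sets $S_1$ and $S_2|(I\setminus I_1)$ are disjoint. At a site $L\in E_1$ they supply at least $b_L-w^1_L$ and $w^1_L$, respectively, so $u(S_1\cup S_2,L)\ge b_L$. The case $L\in E_2$ is symmetric. For a promise $\ell$, the disjoint sets $S_1|(I^\ell\cap I_1)$ and $S_2|(I^\ell\setminus I_1)$ supply at least $v^\ell$ and $b^\ell-v^\ell$. So $S_1\cup S_2$ is feasible for $\Pi$.

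\emph{Cost.} Let $S$ be optimal for a feasible subproblem $\Pi$ with $|I|\ge2$. The overlaps of the available splits are disjoint (or the only overlap is empty), so one split satisfies
\[
\cost(S|I_1)+\cost(S|I_2)\le(1+1/P)\,\cost(S).
\]
For this split, apply Lemma~\ref{lem:br} to $S|(I\setminus I_1)$, to $S|(I\setminus I_2)$ and to each $S|(I^\ell\cap I_1)$, in their respective blocks. This yields vectors $w^1$, $w^2$ and $v^\ell$, each with a set of added items. Let $S_1$ be $S|I_1$ together with the items added for $w^2$ and for all the $v^\ell$. Let $S_2$ be $S|I_2$ together with the items added for $w^1$.

By the upper inequality of the lemma, $S_1$ and $S_2$ keep the promises with right-hand sides $w^2$, $v^\ell$ and $w^1$. By the lower inequality, for $L\in E_1$,
\[
u(S|I_1,L)\ge b_L-u(S|(I\setminus I_1),L)\ge b_L-w^1_L.
\]
The same subtraction verifies the main requirement of $\Pi_2$ and its promises $b^\ell-v^\ell$. Thus $S_1$ and $S_2$ are feasible for $\Pi_1$ and $\Pi_2$, and
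\begin{align*}
\cost(S_1)+\cost(S_2)&\le(1+1/P+2H\zeta)\,\cost(S)\\
&\le\Big(1+\frac\eps{2H}\Big)\cost(S).
\end{align*}
By induction and the subadditivity of $\cost$, the output costs at most $(1+\frac\eps{2H})^H\OPT\le(1+\eps)\OPT$.
\end{pf}

\subsection{Extensions}

The scheme also handles a many-site form of the budgeted problem \textsc{MaxCred} of~\cite{swarm}, as well as reporters who withhold their reports.

\begin{corollary}
Fix $\delta$, $R$ and $\eps$. In any metric space, each of the following can be found in quasi-polynomial time.
\begin{enumerate}
\item For $\kappa$-separated formats with fixed $\kappa$, and a budget $B$: an assignment of cost at most $(1+\eps)B$ that meets at least as many thresholds as any assignment of cost at most $B$.
\item For one format and any $f$: a selection that meets all thresholds after any $f$ of its reporters are removed, if one exists, at most $1+\eps$ times as costly as the cheapest such selection.
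\item For formats that satisfy only $c_{i,j-1}\le c_{i,j}$: an assignment of cost at most $(1+\eps)\OPT$ that gives every site at least $C_L/(1+\eps)$.
\end{enumerate}
\end{corollary}

\begin{pf}
The proof of Theorem~\ref{thm:qptas} treats each inequality of the main requirement separately. If it holds for a child's solution, it holds for the union. If it holds for $S$, it holds for the constructed $S_1$ or $S_2$. We use this in the first two parts, and keep all promises mandatory.

1) Require only $k$ of the main inequalities, and let a guess also divide $k$ between the two children. Run the algorithm for every $k$, and keep the largest $k$ whose solution costs at most $(1+\eps)B$.

2) Give each site $L$ a row $(L,\tau)$ for each $\tau\in\{u(p,L)\}_p$. In this row, item $p$ has value $\min\{u(p,L),\tau\}$ and the threshold is $C_L+f\tau$. The quantity
\[
\textstyle\sum_{p\in S}\min\{u(p,L),\tau\}-f\tau
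\]
never exceeds the credibility left after removing the $f$ best reporters for $L$. If $|S|>f$, equality holds when $\tau$ is the $(f+1)$st largest value in $S$. So the requirement is that at least one row of each site be met. Index all vectors by rows, and use this as the main requirement. Truncation at $\tau$ preserves the conclusion of (\ref{eq:rank}), and there are at most $n^2$ rows, so the proof of Lemma~\ref{lem:br} is unchanged.

3) Multiply $g_{i,j}$ by $(1+\frac\eps{2R})^j$. This makes the formats $(1+2R/\eps)$-separated, and it raises each credibility by a factor of at most $1+\eps$. Now apply Theorem~\ref{thm:qptas}.
\end{pf}

\section{Related Work}

The credibility model and the single-site problem are due to Liu et al.~\cite{swarm}. Berman, Drezner and Krass~\cite{bdk10,bdk11} introduced cooperative covering, in which decaying signals add up to a threshold, and gave exact and heuristic methods. See~\cite{dom} for later work in that line. Additive path loss also arises in placing protective jammers, where bicriteria guarantees are known in the plane~\cite{sank,arkin}. We know of no earlier constant ratio or approximation scheme for additive power-law coverage in general metrics.

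For unstructured covering programs, knapsack-cover inequalities~\cite{carr} give a ratio logarithmic in the number of nonzero entries per column~\cite{ky,cq}. Our matrix has no zero entries, so that ratio is $O(\log M)$. Constant ratios are known for metric multi-covering~\cite{biv}. There one pays a power of each radius and counts the balls containing a client, so small contributions from distant sources play no role.

Our rounding is closest to the quasi-uniform sampling of Varadarajan~\cite{var}, as developed in~\cite{cgks,bp}, where an item is retained when a set for which it is responsible is undersampled. Those analyses need a set system with few shallow cells, which a general metric does not provide. The chains of Section~\ref{sec:round} replace that assumption. Lemma~\ref{lem:ex} is an approximate form of the ordering property of totally balanced matrices~\cite{hks}. Its three-hop argument, like the distances $1$ and $3$ in Theorem~\ref{thm:hard}, is familiar from the $k$-supplier problem~\cite{hs}. The use of small hash ranges in our reduction is in the spirit of parameterized Set Cover gadgets~\cite{lin}.

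Hierarchical approximation schemes typically assume bounded dimension~\cite{talwar}. Our splits use ball growing~\cite{lr} instead, and duplicating the few points near a cut follows the idea of clan embeddings~\cite{fl}. Summarizing distant sources goes back to the fast multipole method~\cite{gr}, and enumerating small samples is the method of Lipton, Markakis and Mehta~\cite{lmm}. Such summaries ordinarily perturb the constraints. Lemma~\ref{lem:br} moves the whole error into the cost.

\section{Conclusions and Future Work}

Power-law decay and the triangle inequality suffice to make corroboration at many sites far easier than general covering. For one format and a fixed exponent, the problem has a constant ratio in polynomial time and ratio $1+\eps$ in quasi-polynomial time. Under ETH, the best constant is asymptotic to $3^\delta$.

Several questions remain. Our polynomial-time bounds differ by a lower-order term, which is substantial for small $\delta$, and we have not optimized it. The lower bound uses a general metric, so it leaves open a polynomial-time approximation scheme in the plane. The running time of \Split is too large for practical use. Finally, we have not treated concurrent events that compete for the same reporters.

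\end{document}
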